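# Nearly Exact Confidence Intervals for the Return Process in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the return of a fixed stationary policy whose failure probability is correct up to a small relative error. Consider a linear Markov Decision Process (MDP) of dimension $d$, with an arbitrary state space and arbitrary measurable rewards. We prove that there is a model supported on $O(d^6\varepsilon^{-2}\log^4(T/\delta))$ states that reproduces, for every band, the probability that the return process leaves it within $T$ steps. The error is a factor $e^{\varepsilon}$ plus an additive $\delta$, and the band is not widened. In the worst case, the number of states must grow at least logarithmically in $T$. For continuous state spaces, the reduction is an existence result. For known finite MDPs with rational data, we give a deterministic algorithm for the best lower confidence bound on the return or its running minimum, up to relative error $\varepsilon$ in the failure level $\delta$ and additive error $\eta$ in the bound. Its running time is polynomial in the input length, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\eta)$, with the horizon and discount factor written in binary.

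## 1 INTRODUCTION

An agent deployed in a high-stakes environment often runs only once. Its expected return then says little about whether the deployment is safe. What is needed is an interval, or a band over time, that contains the realized return with probability at least $1-\delta$.

Sayedana et al. [2024] obtain such confidence intervals (CIs) for finite MDPs from a martingale decomposition. Anonymous [2026] extends them to continuous state spaces and linear MDPs. These CIs depend only on statistics of the value function, so long horizons do not make them expensive. As the latter work observes, however, they need not match the true percentiles. Section 5 shows that their width can exceed the optimal width by an unbounded factor.

The usual accurate alternatives pay for the horizon. Monte Carlo simulation needs on the order of $1/\delta$ full trajectories. State discretization and projected distributional dynamic programming make an error at every step, and their analyses accumulate these errors. Moreover, a guarantee in expectation or Wasserstein distance does not control the coverage of a given interval, because the return need not have a density.

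We show that, for linear MDPs, nearly exact coverage is compatible with a polylogarithmic dependence on the horizon. The reason is that suitable rounding errors do not accumulate. If rewards are rounded inside cells that are small relative to their tails, and the mean in each cell is preserved, then the randomness of the process absorbs the rounding errors at all times simultaneously.

**Contributions:** All results concern a fixed stationary policy in a known model.

1. Every $d$-dimensional linear MDP has a finite model, of size polynomial in $d$, $1/\varepsilon$ and $\log(T/\delta)$, that preserves all $T$-step band-exit probabilities up to a factor $e^\varepsilon$ and an additive $\delta$ (Theorem 1). No mixing, smoothness, moment or density assumption is made.
2. In the worst case, the size must grow at least logarithmically in $T$, already for $d=1$ (Theorem 2).
3. For finite rational models, nearly optimal confidence bounds are computable in deterministic polynomial time, with the horizon, discount factor and rewards in binary (Theorem 4).

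The first and third results follow from a rounding theorem for partial sums of independent variables (Theorem 3).

**Notation:** For probabilities $p,p'$, we write $p\approx_{\varepsilon,\delta}p'$ if $p\le e^\varepsilon p'+\delta$ and $p'\le e^\varepsilon p+\delta$. We write $R_{1:T}=(R_1,\dots,R_T)$. The constants $c$ and $C$, and those hidden in $O(\cdot)$, are universal.

## 2 PROBLEM FORMULATION

### 2.1 DESCRIPTION OF ENVIRONMENT

Consider an MDP with a measurable state space $\mathcal S$ and fix a stationary policy $\pi$. Write $P_\pi(\cdot|s)$ for the induced kernel and $r(s)=r(s,\pi(s))$ for the induced reward, which may be any measurable real function. For $\gamma\in(0,1]$, the return process is

$$R_t=\sum_{u=0}^{t-1}\gamma^u r(S_u),\qquad t\ge1 .$$

**Assumption 1.** *There are a bounded measurable map $\phi:\mathcal S\to\mathbb R^d$ and a vector $\mu$ of $d$ finite signed measures such that $P_\pi(\cdot|s)=\langle\phi(s),\mu(\cdot)\rangle$ for all $s$.*

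Every stationary policy in a linear MDP satisfies this assumption. The features may have either sign, and the reward need not be linear in them.

### 2.2 BANDS AND EXIT SETS

A *band* is a sequence of intervals $[\ell_t,u_t]$, $t\le T$, whose endpoints may be infinite. Its *failure probability* is the probability that $R_t\notin[\ell_t,u_t]$ for some $t\le T$. A CI for $R_T$ alone is a special case.

A set $E\subseteq\mathbb R^T$ is *increasing* if $x\in E$ and $x'\ge x$ coordinatewise imply $x'\in E$. Decreasing sets are defined symmetrically.

**Definition 1.** *An exit set is the union of an increasing Borel set and a decreasing Borel set, either of which may be empty.*

The paths that leave a given band form an exit set. For a real random variable $Z$ and $\delta\in(0,1)$, the best lower confidence bound at level $\delta$ is

$$Q_Z(\delta)=\max\{x:\mathbb P(Z<x)\le\delta\}.$$

## 3 MAIN RESULTS

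We first state the reduction for linear MDPs and a lower bound on its size. We then treat systems driven by Gaussian noise, and finally state the rounding theorem behind the reduction.

### 3.1 LINEAR MARKOV DECISION PROCESSES

**Theorem 1.** *Suppose Assumption 1 holds, and let $T\ge2$ and $\varepsilon,\delta\in(0,1/2]$. There are states $y_1,\dots,y_m\in\mathcal S$ and vectors $\hat\mu_1,\dots,\hat\mu_m\in\mathbb R^d$, with*

$$m\le C\,d^6\varepsilon^{-2}\log^4(T/\delta),$$

*such that moving from $s$ to $y_i$ with probability $\langle\phi(s),\hat\mu_i\rangle$ defines a Markov kernel on $\mathcal S$ with the following property. Let $\hat R_t$ be the return process under this kernel and the original reward. For every initial state, every $\gamma\in(0,1]$ and every exit set $E$,*

$$\mathbb P(R_{1:T}\in E)\ \approx_{\varepsilon,\delta}\ \mathbb P(\hat R_{1:T}\in E).\tag{1}$$

See Appendix B.2 for the proof.

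The same finite model serves all bands, initial states and discount factors. Its size does not depend on the state space or on the range of the rewards. It therefore determines the valid bands almost exactly.

**Corollary 1.** *Under Assumption 1, let $\varepsilon,\delta\in(0,1)$ and take the finite model of Theorem 1 with parameters $(\varepsilon/4,\varepsilon\delta/8)$. Accept a band if its failure probability in the finite model is at most $(1-\varepsilon/2)\delta$. Then:*

1. *Every accepted band has true failure probability at most $\delta$.*
2. *Every band with true failure probability at most $(1-\varepsilon)\delta$ is accepted.*

See Appendix B.3 for the proof.

The dependence on the horizon cannot be removed.

**Theorem 2.** *Let $T\ge2$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,\varepsilon/16]$. There are a model satisfying Assumption 1 with $d=1$ and an initial state with the following property. Any $m$-state Markov reward process that satisfies (1) for $\gamma=1$ and all exit sets has*

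$$m\ge\frac1{8\varepsilon}\log\frac{\varepsilon(T-1)}{8\delta}-1 .$$

*This holds even if its rewards are chosen freely.*

See Appendix B.4 for the proof.

### 3.2 SYSTEMS WITH GAUSSIAN NOISE

Some continuous control systems are not linear MDPs but are exponentially close to one.

**Corollary 2.** *Suppose that under $\pi$ we have $S_{t+1}=g(f(S_t)+W_t)$, where the $W_t$ are i.i.d. $\mathcal N(0,I_p)$, and $f:\mathcal S\to[-B,B]^p$ and $g:\mathbb R^p\to\mathcal S$ are measurable. Let $T\ge2$, $\varepsilon,\delta\in(0,1/2]$ and $L=\log(T/\delta)$. There is a kernel supported on at most*

$$C_p\,(B^2+L)^{6p}\,\varepsilon^{-2}L^4$$

*states that satisfies (1) for all initial states, discount factors and exit sets. The constant $C_p$ depends only on $p$.*

See Appendix B.5 for the proof. The dynamics, policy and reward may all be discontinuous.

### 3.3 A ROUNDING THEOREM FOR PARTIAL SUMS

By a *partition* we mean a partition of $\mathbb R$ into finitely many intervals $I_1<I_2<\cdots$, called cells. A cell may be a single point.

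**Definition 2.** *Let $B$ be a probability law on $\mathbb R$. Put $p_j=B(I_j)$, $p_{<j}=\sum_{i<j}p_i$ and $p_{>j}=\sum_{i>j}p_i$. The partition is $(h,\rho)$-fine for $B$ if every cell that is not a single point satisfies*

$$p_j\le h\max\{\rho,\min(p_{<j},p_{>j})\}.$$

*Two laws match if they give the same mass to every cell and have the same first moment on every bounded cell.*

**Theorem 3.** *There is a universal $c>0$ for which the following holds. Let $T\ge2$, $D\ge1$, $\varepsilon,\delta\in(0,1/2]$, and set*

$$L=\log\frac T\delta,\qquad h=\frac{c\,\varepsilon^2}{DL^3},\qquad\rho=\frac{\delta}{32T}.\tag{2}$$

*Let $N\le T$, and let $(X_t)_{t\le N}$ and $(X'_t)_{t\le N}$ each be a sequence of independent real random variables. Suppose that, for one common partition:*

1. *the partition is $(h,\rho)$-fine for the law of each $X_t$;*
2. *the laws of $X_t$ and $X'_t$ match for each $t$;*
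3. *the $N$ vectors of cell probabilities span a space of dimension at most $D$.*

*Then, for all weights $a_1\ge\dots\ge a_N>0$ and every exit set $E\subseteq\mathbb R^N$,*

$$\mathbb P\Big(\big(\textstyle\sum_{u\le t}a_uX_u\big)_{t\le N}\in E\Big)\ \approx_{\varepsilon,\delta}\ \mathbb P\Big(\big(\textstyle\sum_{u\le t}a_uX'_u\big)_{t\le N}\in E\Big).$$

See Appendix B.1 for the proof.

The proof constructs a third sequence $\tilde X$ by occasionally moving $X_t$ down a few cells. The moves are frequent enough that, with high probability, all partial sums of $\tilde X$ lie below those of $X'$. They are also mild enough that the law of the whole sequence $\tilde X$ stays close to that of $X$.

## 4 COMPUTING THE CONFIDENCE INTERVALS

Now let the state space be finite, with rational transition probabilities, rewards and $\gamma\in(0,1]$. In this section the reward at time $t$ may depend on the transition $(S_t,S_{t+1})$. The horizon is either an integer $T$, or $T=\infty$ with $\gamma<1$. All numbers are written in binary.

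**Theorem 4.** *Let $Z$ be either $R_T$ or $\inf_{1\le t\le T}R_t$. There is a deterministic algorithm that, given the finite model, an initial state and rationals $\varepsilon,\delta,\eta\in(0,1)$, outputs a rational $\ell$ with*

$$Q_Z\big((1-\varepsilon)\delta\big)-\eta\ \le\ \ell\ \le\ Q_Z(\delta).$$

*In particular, $\mathbb P(Z\ge\ell)\ge1-\delta$. The number of bit operations is polynomial in the input length, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\eta)$.*

See Appendix B.6 for the proof.

The algorithm repeatedly doubles the time step and compresses the resulting model. An error made in the first compression is repeated about $T/2$ times along a trajectory. A step-by-step analysis would therefore require precision $\varepsilon/T$ and a model of size polynomial in $T$. Theorem 3 removes this requirement.

**Remark 1.** Negating the rewards gives upper confidence bounds, and hence equal-tailed CIs. For $\gamma<1$, Theorem 4 also covers the centered process $R_t-V^\pi(S_0)+\gamma^tV^\pi(S_t)$ of Anonymous [2026], where $V^\pi$ is the value function. That process is the return for the reward $r(s)+\gamma V^\pi(s')-V^\pi(s)$.

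**Remark 2.** The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless $\mathrm{FP}=\#\mathrm P$. Let $Z$ be the sum of a uniformly random subset of $n$ given integers. With $\delta=(k+\frac12)2^{-n}$, $\varepsilon=2^{-n-2}$ and $\eta=\frac12$, the number $\lceil\ell\rceil$ is the $(k+1)$-th smallest subset sum. Binary search over $k$ then counts knapsack solutions.

## 5 EXAMPLES

**Example 1.** Let $S_0=0$, let the later states be i.i.d. Bernoulli$(p)$, and let $r(s)=s$. Suppose $T\ge2$ and $0<pT\le(1-\varepsilon)\delta$. The largest value innovation has size $1-p$. The Bernstein-type CI of Anonymous [2026] therefore has half-width at least $\frac23(1-p)\log(2/\delta)$. However, $R_t=0$ for all $t\le T$ with probability at least $1-pT$, so Corollary 1 accepts a band of width zero.

**Example 2.** The remote estimation model in Anonymous [2026] has $S_{t+1}=\mathrm{clip}((1-A_t)S_t+\sigma W_t)$ on a bounded interval, with standard Gaussian $W_t$. Corollary 2 applies with $p=1$, $f(s)=(1-\pi(s))s/\sigma$ and $g(x)=\mathrm{clip}(\sigma x)$. For fixed model parameters and any stationary policy, a number of states of order $\varepsilon^{-2}\log^{10}(T/\delta)$ suffices.

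## 6 DISCUSSION ON THE RESULTS

### 6.1 PRACTICAL IMPLICATIONS

Anonymous [2026] asks whether a trained agent's return process can be guaranteed, with high probability, to stay above a threshold. For a known finite model, Theorem 4 finds essentially the highest such threshold. Like linear-algebraic policy evaluation, it runs in time polynomial in the logarithm of the effective horizon. Theorem 1 shows that, for a linear MDP, a small finite model contains the answer.

There are three limitations. First, on a continuous space, constructing the finite model requires integration against $\mu$ and the selection of quadrature nodes, and we claim no running time for that step. Second, the finite model depends on the policy, so the results address neither policy optimization nor learning from data. Third, the exponents are large, and the gap between Theorems 1 and 2 remains open.

### 6.2 RELEVANT WORK

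**Distributional RL:** Categorical and quantile methods approximate the return law in Cramér or Wasserstein distance [Bellemare et al., 2023]. Bringas Miranda et al. [2026] avoid repeated projection by propagating $m$ moments, and obtain a Wasserstein error of order $1/m$ times the range of the return. These guarantees do not give relative error in the tails or control the path of the return.

**Complexity of percentiles:** Exact threshold questions are PP-hard for Markov chains [Haase and Kiefer, 2015]. Randour et al. [2017] solve a gap version for discounted sums in pseudo-polynomial time, and they also allow control. Bertrand et al. [2026] compute atoms of the discounted return in pseudo-polynomial time and deduce a terminating approximation procedure at an exact threshold. The relative-error schemes of Gopalan et al. [2011] and Li and Shi [2014] are the closest to Theorem 4, and we borrow their geometric grids of tail probabilities. Their running time is polynomial in the number of summands, and thus exponential in the length of a binary horizon. To our knowledge, the guarantee of Theorem 4 was not previously available in time polynomial in $\log T$.

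**Finite approximations:** Classical discretizations of MDPs approximate expected values under regularity conditions [Chow and Tsitsiklis, 1991]. Matching moments locally is also an established idea. It appears in risk theory [Gerber, 1982], in recombination of measures [Litterer and Lyons, 2012] and in MDP aggregation [Zhang and Gurvich, 2020]. The new element here is the guarantee: relative error for whole paths, at polylogarithmic size, without regularity.

**Proof techniques:** The idea that the spread of a sum absorbs approximation errors goes back to work on Kolmogorov's uniform limit theorems [Le Cam, 1965]. The relation $\approx_{\varepsilon,\delta}$ and our likelihood-ratio estimate follow composition arguments in differential privacy [Dwork et al., 2010]. Lemma 1 is a version, for nonnegative vectors, of known bounds on sums of online sensitivities [Braverman et al., 2020; Woodruff and Yasuda, 2023]. We prove it using the characteristic function of a convex cone [Güler, 1996].

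## 7 CONCLUSION

For a fixed policy in a linear MDP, all band-exit probabilities over $T$ steps are determined, up to small relative and additive errors, by a finite model of size polylogarithmic in $T$. For finite rational models, the same rounding principle yields nearly optimal confidence bounds in deterministic polynomial time. In these settings, long horizons do not force confidence intervals to be conservative.

## References

Anonymous. Confidence intervals for the return process in Markov decision processes. Submitted to *UAI*, 2026.

M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, and M. Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020.

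J. Bringas Miranda, A. Garivier, and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

C.-S. Chow and J. N. Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, 36, 1991.

C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

H. U. Gerber. On the numerical evaluation of the distribution of aggregate claims and its stop-loss premiums. *Insurance: Mathematics and Economics*, 1, 1982.

P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #Knapsack and related counting problems. In *FOCS*, 2011.

O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21, 1996.

C. Haase and S. Kiefer. The odds of staying on budget. In *ICALP*, 2015.

L. Le Cam. On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace Anniversary Volume*. Springer, 1965.

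J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters*, 42, 2014.

C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22, 2012.

M. Randour, J.-F. Raskin, and O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *Formal Methods in System Design*, 50, 2017.

B. Sayedana, P. E. Caines, and A. Mahajan. Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551, 2024.

K. Schmüdgen. *The Moment Problem*. Springer, 2017.

D. P. Woodruff and T. Yasuda. Online Lewis weight sampling. In *SODA*, 2023.

A. B. Z. Zhang and I. Gurvich. A low-rank approximation for MDPs via moment coupling. arXiv:2009.08966, 2020.

# Proofs of the Results

## A BACKGROUND

### A.1 CONCENTRATION INEQUALITIES

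We use two standard bounds [Boucheron et al., 2013].

**Bernstein.** If the $Y_i$ are independent and centered, $|Y_i|\le1$ and $\sum_i\mathbb EY_i^2\le K$, then $\mathbb P(\sum_iY_i\le-x)\le\exp(-x^2/(2K+2x/3))$ for $x>0$.

**Chernoff.** If the $Y_i\in[0,1]$ are independent and $M=\sum_i\mathbb EY_i$, then $\mathbb P(\sum_iY_i\le M/2)\le e^{-M/8}$.

### A.2 FINITE QUADRATURE

**Richter's theorem** [Schmüdgen, 2017, Chapter 1]. Given a finite measure on a measurable space and $k$ integrable real functions, some nonnegative combination of at most $k$ point masses gives these functions the same integrals.

## B PROOF OF MAIN RESULTS

### B.0 PRELIMINARY RESULTS

**Lemma 1.** *Let $c_1,\dots,c_N\in\mathbb R_+^N$ each have coordinate sum at most $1$, and suppose they span a space of dimension at most $D$. For every $\rho>0$,*

$$\prod_{t=1}^N\frac{\rho+\sum_{u\le t}c_t(u)}{\rho+\sum_{u<t}c_t(u)}\le(1+1/\rho)^D .$$

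*Proof.* Let $\mathcal L$ be the span, which we may assume is nonzero. The cone $\mathcal C=\mathcal L\cap\mathbb R_+^N$ has nonempty interior in $\mathcal L$. For $z$ with positive coordinates, define

$$\Psi(z)=\int_{\mathcal C}e^{-\langle z,x\rangle}dx,$$

using Lebesgue measure on $\mathcal L$. This function is finite, positive and homogeneous of degree $-\dim\mathcal L$.

Put $z_t=\rho\mathbf 1+e_1+\dots+e_t$ and $\alpha_t=\rho+\sum_{u<t}c_t(u)$, so that $\langle z_{t-1},c_t\rangle\le\alpha_t$. Let $x$ be random with density proportional to $e^{-\langle z_{t-1},x\rangle}$ on $\mathcal C$. For $s\ge0$ we have $\mathcal C+sc_t\subseteq\mathcal C$, and hence

$$\mathbb P\big(x(t)\ge sc_t(t)\big)\ge\mathbb P(x\in\mathcal C+sc_t)=e^{-s\langle z_{t-1},c_t\rangle}\ge e^{-s\alpha_t}.$$

Thus $x(t)$ stochastically dominates an exponential variable of mean $c_t(t)/\alpha_t$. It follows that

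$$\frac{\Psi(z_t)}{\Psi(z_{t-1})}=\mathbb Ee^{-x(t)}\le\frac{\alpha_t}{\alpha_t+c_t(t)}.$$

Multiply over $t$ and use $\Psi(z_0)/\Psi(z_N)=(1+1/\rho)^{\dim\mathcal L}$. □

**Lemma 2.** *Let $\mathcal F$ be a family of probability laws on $\mathbb R$ whose linear span has dimension at most $D$, and let $h,\rho\in(0,1/2]$. Some partition with $O(Dh^{-1}\log(1/\rho))$ cells is $(h,\rho)$-fine for every law in $\mathcal F$. For a finite family of finitely supported rational laws and rational $h,\rho$, it can be found in polynomial time.*

*Proof.* Replace $\mathcal F$ by its closure in total variation, which is compact. Its members have bounded coordinates in a basis of the span, so they are all bounded above by one finite measure.

Set $x_0=-\infty$. Given $x_i$, define for $x>x_i$

$$g_i(x)=\max_{B\in\mathcal F}\frac{B((x_i,x])}{\rho+B((-\infty,x_i])}.$$

This function is nondecreasing. By the common upper bound, it is right-continuous and tends to $0$ as $x\downarrow x_i$. Let $x_{i+1}$ be the least $x$ with $g_i(x)\ge h/2$, and let $B_{i+1}$ attain the maximum there. If there is no such $x$, stop.

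Suppose $N$ points have been produced. Lemma 1, applied to $c_t(u)=B_t((x_{u-1},x_u])$, gives $(1+h/2)^N\le(1+1/\rho)^D$. Hence the procedure stops after $O(Dh^{-1}\log(1/\rho))$ points.

Let $I$ be a component of the complement of these points. By construction, every $B\in\mathcal F$ satisfies

$$B(I)\le\tfrac h2\big(\rho+B(\text{left of }I)\big)\le h\max\{\rho,B(\text{left of }I)\}.$$

The same bound holds for subintervals of $I$. Repeat the construction from the right. Take as cells all points produced in either pass and the components of their complement. This partition is fine.

In the finite case, each cut point is a support point and is found by scanning. □

### B.1 PROOF OF THEOREM 3

Put $\delta_0=\delta/4$ and $K=35\log(4T/\delta_0)=O(L)$. Take $c$ small enough that $h\le1/10$. Write $p_{t,j}=\mathbb P(X_t\in I_j)$, and let $w_j$ be the length of $I_j$.

A cell that is not a single point is called *light* for $t$ if both $p_{t,<j}$ and $p_{t,>j}$ are at least $\rho$, and *exceptional* for $t$ otherwise. A light cell is bounded and satisfies

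$$p_{t,j}\le h\min(p_{t,<j},p_{t,>j}).\tag{3}$$

The exceptional cells with $p_{t,<j}<\rho$ have total mass at most $\rho+h\rho$, as one sees by considering the last of them. The same holds on the right. So the exceptional cells for $t$ have total mass at most $4\rho$.

**Step 1: choosing scales.** For $\lambda>0$, let $f_{t,j}(\lambda)=\min(1,a_tw_j/\lambda)$ if $j$ is light for $t$, and $f_{t,j}(\lambda)=0$ otherwise. Extend this continuously to $\lambda=0$. Define

$$v_t(\lambda)=\sum_jp_{t,j}f_{t,j}(\lambda)^2,\qquad\lambda_t=\min\Big\{\lambda\ge0:\sum_{u\le t}v_u(\lambda)\le K\Big\}.$$

The sequence $\lambda_t$ is nondecreasing. If $\lambda_t>0$, then $\sum_{u\le t}v_u(\lambda_t)=K$ by continuity. We claim that

$$\sum_{t\le N}v_t(\lambda_t)\le(K+2)D\log(1+T).\tag{4}$$

Let $c_t(u)=\sum_jp_{u,j}f_{t,j}(\lambda_t)^2\in[0,1]$. By hypothesis 3, the vectors $c_t$ span a space of dimension at most $D$. For $u\le t$ we have $a_u\ge a_t$, and a cell that is light for $t$ is light or exceptional for $u$. Hence $c_t(u)\le v_u(\lambda_t)+4\rho$, and so $\sum_{u\le t}c_t(u)\le K+1$.

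Apply Lemma 1 to the vectors $c_t/T$ with parameter $1/T$. The logarithm of the $t$-th factor is at least

$$\frac{c_t(t)}{1+\sum_{u\le t}c_t(u)}\ge\frac{v_t(\lambda_t)}{K+2}.$$

This proves (4).

**Step 2: choosing how often to move.** Fix $t$, drop it from the notation, and write $f_j=f_{t,j}(\lambda_t)$. With maxima taken over light cells and $\max\emptyset=0$, define

$$\theta_i^-=\max_{j>i}\frac{p_jf_j}{hp_{<j}},\qquad\theta_i^+=\max_{j<i}\frac{p_jf_j}{hp_{>j}},\qquad q_i=\max(f_i,\theta_i^-,\theta_i^+).$$

By (3), $q_i\le1$ and

$$\sum_ip_i(\theta_i^-)^2\le\sum_{j\text{ light}}\frac{p_j^2f_j^2}{h^2p_{<j}}\le\frac{v_t(\lambda_t)}h .$$

The same bound holds for $\theta^+$. Therefore

$$\sum_ip_iq_i^2\le3v_t(\lambda_t)/h.\tag{5}$$

We also claim that every light cell $j$ satisfies

$$p_jq_j\le h\min\Big(\sum_{i<j}p_iq_i,\ \sum_{i>j}p_iq_i\Big).\tag{6}$$

By symmetry, it suffices to compare with the first sum. We bound the three terms in the definition of $q_j$ separately.

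- The definition of $\theta^-$ gives $p_jf_j\le h\sum_{i<j}p_i\theta_i^-$.
- Since $\theta^-$ is nonincreasing, (3) gives $p_j\theta_j^-\le hp_{<j}\theta_j^-\le h\sum_{i<j}p_i\theta_i^-$.
- If $\theta_j^+>0$, it equals $p_kf_k/(hp_{>k})$ for some light $k<j$. Since $p_j\le hp_{>j}\le hp_{>k}$, we get $p_j\theta_j^+\le p_kf_k\le h\sum_{i<k}p_i\theta_i^-$.

This proves (6).

**Step 3: the coupling.** The following construction is performed independently for each $t$. Let $B$ be the law of $X$, and let $q(x)=q_j$ on $I_j$. Let $\xi$ be Bernoulli with mean $\int q\,dB$.

- If $\xi=0$, draw $X$ from the law proportional to $(1-q)B$, and put $\tilde X=X$.
- If $\xi=1$, let $\kappa$ be the law proportional to $qB$, and let $F(g)$ be its quantile at level $1/(1+e^{-g})$. Draw a standard logistic variable $G$, and put $X=F(G)$ and $\tilde X=F(G-4h)$. Let $J^\circ$ be the cell of $F(G-2h)$.

Let $J$ be the cell of $X$. Draw $X'$ from its own law conditioned on $I_J$, independently of everything else given $J$. Then $X$ and $X'$ have the required laws, and $\xi$ is independent of $(X,X')$ given $J$.

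For a light cell $j$, the set $\{g:F(g)\in I_j\}$ is an interval. It has length zero if $\kappa(I_j)=0$. Otherwise, by (6), its length is

$$\log\Big(1+\frac{\kappa(I_j)}{\kappa(\text{left of }I_j)}\Big)+\log\Big(1+\frac{\kappa(I_j)}{\kappa(\text{right of }I_j)}\Big)\le2\log(1+h)<2h .$$

So $F$ never sends two points at distance $2h$ or more into the same light cell. Consequently, if $\xi=1$ and $J$ is not exceptional, then

$$X'-\tilde X\ge\begin{cases}w_{J^\circ}&\text{if }J^\circ\text{ is light},\\0&\text{otherwise.}\end{cases}\tag{7}$$

Indeed, if $J^\circ$ is light, then $X'$ lies in a later cell than $J^\circ$ and $\tilde X$ lies in an earlier one. For the second case, either $I_J$ is a point and $X'=X\ge\tilde X$, or $J$ is light and $\tilde X$ lies in an earlier cell than $X'$.

**Step 4: the moves barely change the law.** The logarithm of the logistic density is $1$-Lipschitz. Hence the law of $F(G-s)$ has a density with respect to $\kappa$ with values in $[e^{-s},e^s]$. It follows that the law of $\tilde X_t$ has a density $\Lambda_t$ with respect to that of $X_t$, and

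$$|\Lambda_t-1|\le(e^{4h}-1)q\le5hq .$$

By (4) and (5),

$$\chi:=\sum_t\mathbb E\big(\Lambda_t(X_t)-1\big)^2\le75h(K+2)D\log(1+T)=O(c\,\varepsilon^2/L).$$

Let $L_0=\log(1/\delta_0)\le2L$ and $s=2L_0/\varepsilon$. For a small enough universal $c$, we have $5h(s+1)\le1$ and $(s+1)^2\chi\le L_0$.

Put $\Lambda=\prod_t\Lambda_t(X_t)$. We use $\mathbb E\Lambda_t(X_t)=1$ and the inequality $(1+x)^u\le1+ux+u^2x^2$, valid for $u\ge1$ and $|ux|\le1$. They give

$$\mathbb E\big[\Lambda\mathbf 1\{\Lambda>e^\varepsilon\}\big]\le e^{-s\varepsilon}\,\mathbb E\Lambda^{s+1}\le e^{-2L_0+(s+1)^2\chi}\le\delta_0 .$$

Thus, for every Borel set $A\subseteq\mathbb R^N$,

$$\mathbb P(\tilde X_{1:N}\in A)\le e^\varepsilon\,\mathbb P(X_{1:N}\in A)+\delta_0.\tag{8}$$

**Step 5: the moves dominate the rounding errors.** Let $\Gamma_u=a_uw_{J_u^\circ}$ if $\xi_u=1$ and $J_u^\circ$ is light for $u$, and let $\Gamma_u=0$ otherwise. Let

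$$\Delta_u=(1-\xi_u)\,a_u(X'_u-X_u)\,\mathbf 1\{J_u\text{ is light for }u\}.$$

The matching hypothesis gives $\mathbb E\Delta_u=0$. If $J_u$ is not exceptional, then (7) gives

$$a_u(X'_u-\tilde X_u)\ge\Gamma_u+\Delta_u .$$

Almost surely, $\Delta_u\ne0$ implies $q_{u,J_u}<1$, and hence $a_uw_{J_u}<\lambda_u$.

Fix $t$. If $\lambda_t=0$, then $\Delta_u=0$ for all $u\le t$, so $\sum_{u\le t}(\Gamma_u+\Delta_u)\ge0$.

Suppose $\lambda_t>0$. For $u\le t$ we have $\lambda_u\le\lambda_t$, so $|\Delta_u|/\lambda_t\le f_{u,J_u}(\lambda_t)\le1$. The variances of the variables $\Delta_u/\lambda_t$ therefore sum to at most $K$. Bernstein's inequality yields

$$\mathbb P\Big(\sum_{u\le t}\Delta_u\le-K\lambda_t/4\Big)\le e^{-K/35}.$$

Next, $q_{u,j}\ge f_{u,j}(\lambda_u)\ge f_{u,j}(\lambda_t)$. The density bound from Step 4, with shift $2h$, gives

$$\mathbb E\min(1,\Gamma_u/\lambda_t)\ge e^{-2h}\sum_jp_{u,j}q_{u,j}f_{u,j}(\lambda_t)\ge\tfrac12v_u(\lambda_t).$$

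These expectations sum to at least $K/2$. Chernoff's inequality yields

$$\mathbb P\Big(\sum_{u\le t}\Gamma_u\le K\lambda_t/4\Big)\le e^{-K/16}.$$

Take a union bound over $t$ and over visits to exceptional cells. Outside an event of probability at most $2Te^{-K/35}+4T\rho=\delta_0$, we have

$$\sum_{u\le t}a_u\tilde X_u\le\sum_{u\le t}a_uX'_u\quad\text{for all }t\le N.\tag{9}$$

**Step 6: conclusion.** Let $\Sigma$, $\Sigma'$ and $\tilde\Sigma$ be the three vectors of weighted partial sums. For a decreasing set $E$, (9) and (8) give

$$\mathbb P(\Sigma'\in E)\le\mathbb P(\tilde\Sigma\in E)+\delta_0\le e^\varepsilon\,\mathbb P(\Sigma\in E)+2\delta_0 .$$

Reflecting the real line gives the same bound for increasing sets. An exit set $E^+\cup E^-$ is the disjoint union of the increasing set $E^+$ and the decreasing set $E^-\setminus E^+$. So the bound holds for exit sets with additive term $4\delta_0=\delta$. The hypotheses are symmetric in $X$ and $X'$, which gives the reverse inequality. □

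### B.2 PROOF OF THEOREM 1

**Step 1: bridge laws.** Let $\nu=\sum_i|\mu_i|$ and $\psi=d\mu/d\nu$, which we take to be bounded. Then

$$P_\pi(dy|s)=k(s,y)\,\nu(dy),\qquad k(s,y)=\langle\phi(s),\psi(y)\rangle .$$

For each $s$, we have $k(s,\cdot)\ge0$ outside a $\nu$-null set. The set $\phi(\mathcal S)$ has a countable dense subset, so one null set works for all $s$. Set $\psi=0$ on it. Then $k\ge0$ everywhere.

Let $M=\int\psi\phi^\top d\nu$ and

$$k_2(x,z)=\int k(x,y)k(y,z)\,\nu(dy)=\phi(x)^\top M\psi(z).$$

When $k_2(x,z)>0$, let $B_{x,z}$ be the law of $r(y)$ under $k(x,y)k(y,z)\nu(dy)/k_2(x,z)$. This is the law of a reward given the preceding and following states.

Each $B_{x,z}$ is a linear combination of the images under $r$ of the $d^2$ signed measures $\psi_a\phi_b\,\nu$. Take $D=d^2$, and take $(h,\rho)$ from (2) with $(\varepsilon/2,\delta/3)$ in place of $(\varepsilon,\delta)$. Lemma 2 gives a partition that is fine for every $B_{x,z}$ and has $O(d^4\varepsilon^{-2}\log^4(T/\delta))$ cells.

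**Step 2: the finite model.** Apply Richter's theorem to the restriction of $\nu$ to each set $r^{-1}(I_j)$. Preserve the integrals of the entries of $\psi\phi^\top$ and, if $I_j$ is bounded, those of $r\,\psi\phi^\top$. The resulting measure $\hat\nu=\sum_i\omega_i\delta_{y_i}$ has at most $2d^2$ atoms per cell, which gives the stated bound on $m$.

Set $\hat\mu_i=\omega_i\psi(y_i)$. The new kernel is $k(s,y)\hat\nu(dy)$, which is nonnegative. Since $\langle\phi(y),\mu(\mathcal S)\rangle=1$ for all $y$, and $M$ is preserved,

$$\int k(s,y)\,\hat\nu(dy)=\phi(s)^\top M\mu(\mathcal S)=\int k(s,y)\,\nu(dy)=1 .$$

So it is a Markov kernel.

Replacing $\nu$ by $\hat\nu$ leaves $k_2$ unchanged. It replaces $B_{x,z}$ by a law $\hat B_{x,z}$ that matches $B_{x,z}$, because the cell masses and the first moments on bounded cells are linear in the preserved integrals.

**Step 3: two substitutions.** For $U\subseteq\{1,\dots,T-1\}$, consider the path law

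$$\mathbb P_U(ds_1,\dots,ds_T)=\prod_{t=1}^Tk(s_{t-1},s_t)\,\nu_t(ds_t),$$

where $\nu_t=\hat\nu$ for $t\in U$ and $\nu_t=\nu$ otherwise. The return path has the law of $R_{1:T}$ when $U$ is empty, and that of $\hat R_{1:T}$ when $U=\{1,\dots,T-1\}$. We pass from one to the other by adding first the odd times and then the even times.

In each substitution, the set $U'$ of added times contains no two consecutive times. Integrating out $s_t$ for $t\in U'$ produces the factor $k_2(s_{t-1},s_{t+1})$ under both laws. Hence the remaining states have the same joint law before and after the substitution.

Condition on these remaining states. The rewards $r(S_t)$, $t\in U'$, are then independent. Their laws are $B_{S_{t-1},S_{t+1}}$ before the substitution and $\hat B_{S_{t-1},S_{t+1}}$ after it. Each coordinate of the return path is a constant plus a possibly empty partial sum of these rewards, with the nonincreasing weights $\gamma^t$. An exit set for the return path therefore pulls back to an exit set for the partial sums.

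Apply Theorem 3 and integrate over the remaining states. Each substitution preserves exit probabilities in the sense of $\approx_{\varepsilon/2,\delta/3}$. Combining the two gives (1), since $(1+e^{\varepsilon/2})\delta/3\le\delta$. The construction used neither $\gamma$ nor the initial state. □

### B.3 PROOF OF COROLLARY 1

Since $e^{\varepsilon/4}\le1+\varepsilon/3$ for $\varepsilon\in(0,1)$, we have

$$e^{\varepsilon/4}\Big(1-\frac\varepsilon2\Big)+\frac\varepsilon8\le1,\qquad e^{\varepsilon/4}(1-\varepsilon)+\frac\varepsilon8\le1-\frac\varepsilon2.\tag{10}$$

The two claims follow from these inequalities and the two directions of (1). □

### B.4 PROOF OF THEOREM 2

Let $S_0=0$, and let the later states be i.i.d. on $\{0,1,2,\dots\}$ with $\mathbb P(S_t\ge k)=p_k=e^{-8\varepsilon k}$. Let $\mathcal K$ be the set of integers $k$ with

$$\frac{4\delta}{\varepsilon(T-1)}\le p_k\le\frac12 .$$

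Its size $N$ is at least the claimed lower bound. Set $r(k)=b^k$, where $b>(N+1)T^{N+1}$.

Fix $k\in\mathcal K$ and let $t=\min(T-1,\lfloor1/(2p_k)\rfloor)$. With $H(p)=1-(1-p)^t$, we have

$$\mathbb P(R_{t+1}\ge b^k)=H(p_k),\qquad\mathbb P(R_{t+1}>Tb^k)=H(p_{k+1}).$$

For $p\le p_k$, we have $pH'(p)/H(p)\ge(1-p)^{t-1}\ge1/2$. Hence $H(p_{k+1})\le e^{-4\varepsilon}H(p_k)$. Also,

$$H(p_k)\ge tp_k/2\ge\min\{(T-1)p_k/2,\ 1/8\}\ge2\delta/\varepsilon .$$

By (1),

$$\mathbb P(b^k\le\hat R_{t+1}\le Tb^k)\ge(e^{-\varepsilon}-e^{-3\varepsilon})H(p_k)-2\delta>\varepsilon H(p_k)-2\delta\ge0 .$$

Let $\hat r\in\mathbb R^m$ be the reward vector of the finite process. We have shown that, for each $k\in\mathcal K$, there is a vector of visit counts $n_k\in\mathbb Z^m$ with $\|n_k\|_1\le T$ and $\langle n_k,\hat r\rangle\in[b^k,Tb^k]$.

If $m<N$, these vectors are linearly dependent. By Cramer's rule and Hadamard's inequality, there is a nontrivial integer relation $\sum_k\alpha_kn_k=0$ with $|\alpha_k|\le T^N$. Take its inner product with $\hat r$, and let $k$ be the largest index with $\alpha_k\ne0$. This gives $b^k\le NT^{N+1}b^{k-1}$, contradicting the choice of $b$. □

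### B.5 PROOF OF COROLLARY 2

Let $\varphi$ be the standard normal density, so that $\varphi(y-x)=e^{-x^2/2}e^{xy}\varphi(y)$. Replace $e^{xy}$ by its Taylor polynomial of even degree $2k$, which is positive on the real line. For $|x|\le B$, the $L^1$ error is at most

$$4^{-k}\int e^{2B|y|}\varphi(y)\,dy\le2\cdot4^{-k}e^{2B^2}.$$

Normalizing to a probability density at most doubles this error. The normalized density is a combination of the functions $y^j\varphi(y)$, $0\le j\le2k$, with coefficients bounded on $|x|\le B$.

Take the product over the $p$ coordinates, substitute $x=f(s)$, and push forward by $g$. The resulting kernel satisfies Assumption 1 with $d=(2k+1)^p$. For some $k=O(B^2+\log(pT/\delta))$, it is within total variation distance $\delta/(6T)$ of $P_\pi$ at every state. The two path laws are then within $\delta/6$. Apply Theorem 1 to this kernel with parameters $(\varepsilon,\delta/2)$. □

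### B.6 PROOF OF THEOREM 4

Let $R_{\max}$ bound the absolute rewards. If $T=\infty$, truncate at a horizon with $\gamma^TR_{\max}/(1-\gamma)\le\eta/4$. This horizon has polynomially many bits, and $Z$ changes by at most $\eta/4$. The case $T=1$ is immediate, so assume $2\le T<\infty$.

Call two real random variables $U,U'$ *$(\varepsilon,\delta,\eta)$-close* if

$$\mathbb P(U<x)\le e^\varepsilon\,\mathbb P(U'<x+\eta)+\delta\quad\text{for all }x,$$

and the same holds with their roles exchanged. A chain of $k$ such relations gives $(k\varepsilon,ke^{k\varepsilon}\delta,k\eta)$-closeness.

**Step 1: blocks.** Let $n$ be the number of states. A *block* has a positive integer length and a finite list of edges $(i,j,y,z)$. Here $i$ and $j$ are the start and end states, and $y$ and $z$ are real labels. Each edge has a probability, and these sum to one for each start state.

A *word* is a sequence of blocks of total length $T$. Starting at the initial state, draw one edge from each block in turn, each starting where the previous one ended. Let $a_u$ be $\gamma$ raised to the total length of the blocks before position $u$. Define

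$$Z^{\rm sum}=\sum_ua_uy_u,\qquad Z^{\min}=\min_u\Big(\sum_{v<u}a_vy_v+a_uz_u\Big).$$

Let $A_0$ be the block of length one with edges $(i,j,r(i,j),r(i,j))$ of probability $P_\pi(j|i)$. For the word $A_0^T$, these two variables are $R_T$ and $\min_{t\le T}R_t$.

The *composition* $A\circ A'$ joins consecutive edges $(i,j,y,z)$ and $(j,j',y',z')$ into

$$\big(i,\ j',\ y+\beta y',\ \min(z,\,y+\beta z')\big),\qquad\beta=\gamma^{\mathrm{length}(A)}.$$

Probabilities are multiplied and lengths are added. Composing adjacent blocks does not change the law of either variable.

**Step 2: compression.** Fix $\varepsilon_0,\delta_0\in(0,1/2]$ and a negative power of two $\tau$, and let $L=\log(T/\delta_0)$. A block is compressed by the following four operations. For each, we bound the effect of making the same replacement at any set of positions in a word where that block occurs.

*(i) Round the labels.* Move each label by at most $2\tau$ to a multiple of $\tau$. Both variables change by at most $2T\tau$.

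*(ii) Merge the $z$ labels.* Apply Lemma 2 to the $n$ laws of $z$ given the start state, with $(h,\rho)=(\varepsilon_0,\delta_0/T)$. Replace each $z$ by the smallest $z$ label in its cell, denoted $z^-$. At positions that are not replaced, put $z^-=z$. This leaves $O(nL/\varepsilon_0)$ distinct $z$ labels in the block. It does not change $Z^{\rm sum}$ and can only decrease $Z^{\min}$.

For the reverse bound, note that $z^-<b\le z$ forces $z$ to lie in the cell of $b$, and that cell is then not a single point. By fineness, given any start state,

$$\mathbb P(z^-<b)\le(1+\varepsilon_0)\,\mathbb P(z<b)+\delta_0/T .$$

Fix $x$, and let $b_u=(x-\sum_{v<u}a_vy_v)/a_u$. Let $E_u$ be the event that $z_v^-\ge b_v$ for all $v<u$. Both are determined by the edges before position $u$. The new value of $\mathbb P(Z^{\min}<x)$ is therefore

$$\sum_u\mathbb P(E_u,\ z_u^-<b_u)\le(1+\varepsilon_0)\sum_u\mathbb P(E_u,\ z_u<b_u)+\delta_0 .$$

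The events in the last sum are disjoint, and each implies that the old $Z^{\min}$ is below $x$. So this operation gives $(\varepsilon_0,\delta_0,0)$-closeness.

*(iii) Merge the $y$ labels.* Call $(i,j,z)$ the *type* of an edge. There are at most $D=O(n^3L/\varepsilon_0)$ types. Apply Lemma 2 to the laws of $y$ given the type. Use the parameters (2) for $(T,D,\varepsilon_0,\delta_0)$, rounded down to rationals within a factor of two. For each type and cell, merge the edges into one edge whose $y$ label is their conditional mean. At most $N_e=O(D^3L^4/\varepsilon_0^2)$ edges remain.

Condition on the types at the replaced positions and on the entire edges at all other positions. The law of this information is unchanged by the operation. Given it, the $y$ labels at the replaced positions are independent, and their old and new laws match. The events $\{Z^{\rm sum}<x\}$ and $\{Z^{\min}<x\}$ are decreasing in the weighted partial sums of these labels. Theorem 3 gives $(\varepsilon_0,\delta_0,0)$-closeness.

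*(iv) Round the probabilities.* Round them down to multiples of $\tau$, and give the deficit of each start state to one of its edges. Discard edges of probability zero. The law of the sequence of edges changes by at most $TN_e\tau$ in total variation.

**Step 3: doubling.** Maintain a word $A^NA'$, starting from $A=A_0$ and $N=T$, with $A'$ absent. While $N\ge2$, do the following.

1. If $N$ is odd, replace $A'$ by the compression of $A\circ A'$, or by $A$ if $A'$ is absent.
2. Replace $A$ by the compression of $A\circ A$, and replace $N$ by $\lfloor N/2\rfloor$.

At the end, compose the at most two remaining blocks and compress once more. The resulting block gives an explicit finite law for an approximation $\hat Z$ of $Z$.

At most $k=4(2\lceil\log_2T\rceil+1)$ operations have been used. Choose

$$\varepsilon_0=\frac{\varepsilon}{4k},\qquad\delta_0=\frac{\varepsilon\delta}{16k},$$

and let $\tau$ be the largest power of two not exceeding $\min\{\eta/(8kT),\ \delta_0/(TN_e)\}$. Including the truncation, $Z$ and $\hat Z$ are $(\varepsilon/4,\ \varepsilon\delta/8,\ \eta/2)$-close.

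Output $\ell=Q_{\hat Z}((1-\varepsilon/2)\delta)-\eta/2$. The first inequality in (10) gives $\mathbb P(Z<\ell)\le\delta$, so $\ell\le Q_Z(\delta)$. The second gives

$$\mathbb P\big(\hat Z<Q_Z((1-\varepsilon)\delta)-\eta/2\big)\le(1-\varepsilon/2)\delta ,$$

so $\ell\ge Q_Z((1-\varepsilon)\delta)-\eta$.

**Step 4: bit complexity.** Every block has at most $\max(N_e,n^2)^2$ edges. By induction, the labels of a block of length $b$ are at most $bR_{\max}+2\tau(b-1)$ in absolute value.

The exact value of $\beta$ is never needed, because each composition is immediately followed by operation (i). It suffices to compute $\beta$ within $\tau/(T(R_{\max}+2))$. Repeated squaring with rounding does this using polynomially many bits.

In every compression, operations (i) and (iv) return the labels and probabilities to the grid $\tau\mathbb Z$. The conditional means in (iii) are ratios of sums of numbers of polynomial length. Bit lengths therefore stay polynomial throughout. There are $O(\log T)$ compressions, and $N_e$ and $\log(1/\tau)$ are polynomial in the stated parameters. □
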